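\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Remark}[Lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\thin}{\mathrm{th}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the attraction of Matérn extremal processes to mixed moving maxima: a short proof by coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Matérn extremal process is the pointwise maximum of the storms that survive a dependent thinning of a marked Cox process. Dirrler and Schlather showed that it belongs to the max-domain of attraction of a mixed moving maxima process.
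We give a short proof for continuous non-negative storm shapes that satisfy their integrability condition, and for any measurable random intensity of constant mean one. A single coupling inequality replaces both the calculation of finite-dimensional distributions and the tightness argument. Under the same assumptions it yields convergence in total variation on compact sets.
\end{abstract}

\section{Introduction}

Mixed moving maxima (M3) processes \citep{smith1990} describe spatial extremes as the upper envelope of a Poisson family of storms. \cite{ds17} linked them to the hard-core models of \cite{matern1960}. They place storms at the points of a log Gaussian Cox process, remove each storm that lies entirely below another, and call the envelope $\Pi$ of the remaining ones the Matérn extremal process. Their Theorem~4 says that, for a stationary intensity of mean one and under integrability and monotonicity conditions on the shapes, normalized maxima of independent copies of $\Pi$ converge weakly to an M3 process in the space of continuous functions.

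Their proof calculates the finite-dimensional distributions and refers, for tightness, to the arguments for Theorem~7 of \cite{dss16}, where the modulus of continuity has to be controlled. \citet[Appendix~B]{engelke2012} treat a related example in the same two steps. Another route is Theorem~3.1 of \cite{dem2011}. It rests on weak convergence of point processes on a function space, and would require us first to establish the functional regular variation of $\Pi$.

We instead construct the normalized maximum and its limit from one Poisson process. On a compact set only finitely many storms exceed a level $\eps>0$, and with probability tending to one these storms are \emph{the same} for both processes. Hence no oscillation has to be estimated, and no topology on point configurations is needed. The convergence follows from the law of large numbers and dominated convergence. Log Gaussianity, stationarity and the monotonicity condition play no role.

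The ingredients are known; the contribution is their combination into a direct proof. The coupling is the classical Poisson embedding \citep{lewis1979,bremaud1996,garcia2008}, and the resulting bound is of a familiar type in Poisson approximation, cf.\ \cite{brown1983}. Truncation at a level $\eps$ is used in \citet[Lemma~2.1]{dombry2012} and \citet[Lemma~3.1]{dem2011}. The averaged intensity, and the fact that thinning leaves the envelope unchanged, appear in the calculations of \cite{ds17}. The weak Poisson limit of superposed Cox processes is recalled in \citet[Lemma~1]{dss16}.

Section~\ref{sec:prelim} lists the facts on Poisson processes that we use. In Section~\ref{sec:main} we define the model and prove the theorem. Section~\ref{sec:further} contains two by-products of the proof.

\section{Preliminaries}\label{sec:prelim}

\textbf{Poisson and Cox processes.}
Point processes are treated as random countable sets. All intensity measures of Poisson processes below are $\sigma$-finite and diffuse, on Polish spaces. A Cox process directed by a random measure $\Lambda$ is, given $\Lambda$, a Poisson process with intensity measure $\Lambda$. We use the following standard facts \citep[Chapters~3 and~5]{last2017}. A finite union of independent Poisson processes is Poisson, and the intensity measures add. Restriction to a measurable set, measurable mapping and independent marking give Poisson processes with the restricted, image and product intensity measure, respectively.

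\vspace{2mm}

\textbf{Poisson embedding.}
Let $N$ be a Poisson process on a product $E\times(0,\infty)$ with intensity measure $\dd\lambda\,\dd v$. For measurable $\rho:E\to[0,\infty)$ put
\[
N[\rho]=\{e\in E:\ (e,v)\in N\text{ for some }v\le\rho(e)\}.
\]
This is the projection to $E$ of the points below the graph of $\rho$. It is therefore a Poisson process with intensity measure $\rho\,\dd\lambda$. If $\rho$ is a jointly measurable random function independent of $N$, conditioning on $\rho$ shows that $N[\rho]$ is a Cox process directed by $\rho\,\dd\lambda$.

\section{Matérn extremal process}\label{sec:main}

\textbf{General framework.}
Let $S=\R^d$, and give $\X=C(S,\R)$ the topology of uniform convergence on compact sets. Write $\|f\|_K=\sup_{t\in K}|f(t)|$, and $B_r(a)$ for the closed ball of radius $r$ about $a$. The \textit{shape} $X$ is a non-negative random element of $\X$ (for signed shapes see Remark~\ref{rem:signed}) such that
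\begin{align}\label{eq:int}
c_K=\E\int_S\sup_{t\in K}X(t-s)\,\dd s<\infty\qquad\text{for every compact }K\subset S.
\end{align}
On $E=S\times(0,\infty)\times\X$ consider the measure $\dd\lambda=\dd s\,u^{-2}\dd u\,\dd\P_X$. A point $e=(s,u,x)$ stands for the \textit{storm} $m_e(t)=u\,x(t-s)$, and a configuration $\varphi\subset E$ has the \textit{envelope}
\[
M_\varphi(t)=0\vee\sup_{e\in\varphi}m_e(t),\qquad t\in S.
\]
The M3 process is $Z=M_\Theta$, where $\Theta$ is Poisson with intensity measure $\lambda$.

Let $\Psi$ be a non-negative, jointly measurable random field on $S$, and let $\tau>0$. Take a Cox process on $S$ with intensity function $\tau^{-1}\Psi$. Mark its points independently with a height of density $\tau u^{-2}\ind_{u>\tau}$ and with a copy of $X$. The result is a Cox process $\Phi$ on $E$ directed by
\begin{align}\label{eq:cox}
\Psi(s)\,\ind_{u>\tau}\,\dd\lambda(s,u,x).
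\end{align}
The thinned configuration $\varphi_\thin$ arises from $\varphi$ by deleting each $e$ for which some $e'\in\varphi$ satisfies $m_{e'}>m_e$ everywhere. The \textit{Matérn extremal process} is $\Pi=M_{\Phi_\thin}$. All we use about the thinning is that
\begin{align}\label{eq:keep}
e\in\varphi\ \text{ and }\ m_e(t)=M_\varphi(t)>0\ \text{ for some }t\quad\Longrightarrow\quad e\in\varphi_\thin.
\end{align}
This also holds for the quotient form of the rule in \citet[Equation~(9)]{ds17}, whatever value is given to $0/0$.

\vspace{2mm}

\textbf{Storms above a level.}
For compact $K\subset S$ and $\eps>0$ let
\[
A=A_{K,\eps}=\Big\{e\in E:\ \sup_{t\in K}m_e(t)>\eps\Big\}.
\]
Since $\int_{\eps/h}^\infty u^{-2}\dd u=h/\eps$ for $h>0$, condition \eqref{eq:int} gives
\begin{align}\label{eq:finite}
\lambda(A)=c_K/\eps<\infty.
\end{align}
By the definition of $A$, every configuration $\varphi$ satisfies
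\begin{align}\label{eq:trunc}
M_\varphi\vee\eps=M_{\varphi\cap A}\vee\eps\qquad\text{on }K.
\end{align}

\begin{Lemma}\label{lem:env}
Let $\Xi$ be a point process on $E$ with a finite expected number of points in each $A_{K,\eps}$. Then, almost surely, $M_\Xi\in C(S,\R)$ and $M_{\Xi_\thin}=M_\Xi$.
\end{Lemma}

\begin{proof}
Almost surely all the sets $\Xi\cap A_{K,\eps}$ are finite, because it suffices to consider $K=B_k(0)$ and $\eps=1/k$ for $k\in\N$. By \eqref{eq:trunc}, $M_\Xi\vee\eps$ is then a maximum of finitely many continuous functions on $K$. Its uniform limit $M_\Xi$, as $\eps\to0$, is continuous on $K$. If $M_\Xi(t)>0$, then \eqref{eq:trunc} with $K=\{t\}$ and $\eps<M_\Xi(t)$ shows that some storm attains the value $M_\Xi(t)$. This storm is retained by \eqref{eq:keep}, so $M_{\Xi_\thin}(t)=M_\Xi(t)$. If $M_\Xi(t)=0$, both sides vanish.
\end{proof}

\begin{Theorem}\label{thm:main}
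Let the continuous non-negative shape $X$ satisfy \eqref{eq:int}, and let $\E\Psi(s)=1$ for all $s\in S$. Then $\Pi$ and $Z$ have almost surely continuous paths, and independent copies $\Pi_1,\Pi_2,\dots$ of $\Pi$ satisfy
\[
\Pi^{(n)}=n^{-1}\bigvee_{i=1}^n\Pi_i\ \longrightarrow\ Z\qquad\text{weakly in }C(S,\R).
\]
\end{Theorem}

\begin{proof}
Every point process on $E$ in this proof has mean measure at most $\lambda$. By \eqref{eq:finite}, Lemma~\ref{lem:env} applies to each of them, and their envelopes are continuous.

Let $(\Psi_i,\Phi_i)$ be independent copies of $(\Psi,\Phi)$. By the lemma $\Pi_i=M_{\Phi_i}$, so $\Pi^{(n)}$ is the envelope of
\[
\{(s,u/n,x):\ (s,u,x)\in\Phi_1\cup\dots\cup\Phi_n\}.
\]
The map $u\mapsto u/n$ sends $u^{-2}\dd u$ to $n^{-1}u^{-2}\dd u$. Conditioning on the $\Psi_i$ and using \eqref{eq:cox}, we see that this point process is a Cox process directed by $\rho_n\,\dd\lambda$, where
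\[
\rho_n(s,u,x)=\ind_{u>\tau/n}\ \frac1n\sum_{i=1}^n\Psi_i(s).
\]
Take $N$ as in Section~\ref{sec:prelim}, independent of the $\Psi_i$. Then $Z_n=M_{N[\rho_n]}$ has the law of $\Pi^{(n)}$, and we may take $Z=M_{N[1]}$.

Fix $K$ and $\eps$. If $N[\rho_n]$ and $N[1]$ agree on $A=A_{K,\eps}$, then $\|Z_n-Z\|_K\le\eps$ by \eqref{eq:trunc}. They can disagree on $A$ only if $N$ has a point $(e,v)$ with $e\in A$ and $v$ between $\rho_n(e)$ and $1$. The probability of this is at most the expected number of such points. Thus
\begin{align}\label{eq:key}
\P(\|Z_n-Z\|_K>\eps)\le\P(N[\rho_n]\cap A\ne N[1]\cap A)\le\int_A\E|\rho_n(e)-1|\,\dd\lambda(e).
\end{align}
The integrand is at most $2$. For each fixed $e=(s,u,x)$ it tends to $0$, by the $L^1$ law of large numbers for the real random variables $\Psi_i(s)$ and because $u>\tau/n$ for large $n$. As $\lambda(A)<\infty$, the integral tends to $0$ by dominated convergence.

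Hence $Z_n\to Z$ in probability for the metric $\sum_{k\ge1}2^{-k}(1\wedge\|f-g\|_{B_k(0)})$ of $C(S,\R)$, and therefore in distribution.
\end{proof}

\begin{Remark}
Theorem~4 of \cite{ds17} is the case of a stationary log Gaussian $\Psi$ and of shapes that also obey their monotonicity condition. If $\Phi$ is defined by \eqref{eq:cox}, the proof works equally for $\tau=0$. The envelope is then the Cox extremal process $Y$, and we recover Theorem~7 of \cite{dss16} after dividing $\Psi$ by its mean and absorbing the scaling constant into $X$.
\end{Remark}

\begin{Remark}\label{rem:signed}
Non-negativity of $X$ is implicit in the formulas of \cite{ds17}, but it is not essential. Let $X$ be signed, let its positive part $X_+$ satisfy \eqref{eq:int}, and define $\Pi$ and $Z$ as plain suprema, without the maximum with $0$. The proofs above apply unchanged and give $(\Pi^{(n)})_+\to Z_+$.

Here $Z_+=Z$ almost surely. Indeed, given $K$, there is an $L$ for which $\{(s,x):\|x(\cdot-s)\|_K\le L\}$ has positive measure. Over this set $\Theta$ has points with arbitrarily small $u$, so $Z\ge0$ on $K$. Moreover, if $\Pi$ has paths in $C(S,\R)$, as convergence in that space presupposes, then $0\le(\Pi^{(n)})_+-\Pi^{(n)}\le n^{-1}|\Pi_1|\to0$ uniformly on compact sets. In that case $\Pi^{(n)}\to Z$ weakly as well.
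\end{Remark}

\section{Further applications of the coupling}\label{sec:further}

The coupled envelopes coincide wherever $Z$ exceeds $\eps$, provided that the two configurations agree on $A$. This strengthens the mode of convergence.

\begin{Proposition}
Under the assumptions of Theorem~\ref{thm:main}, for every compact $K\subset S$ the law of $\Pi^{(n)}|_K$ converges in total variation to the law of $Z|_K$.
\end{Proposition}

\begin{proof}
If $X\equiv0$ almost surely, all processes vanish. Otherwise, by continuity, there is a ball $B_{2r}(a)$ with $r>0$ on which $X$ is strictly positive with positive probability. For $b\in S$, the set of all $(s,u,x)$ with $s\in B_r(b-a)$ and $x>0$ on $B_{2r}(a)$ has infinite $\lambda$-measure. It almost surely contains a point of $N[1]$, whose storm is positive on $B_r(b)$. Finitely many such balls cover $K$, so $\min_KZ>0$ almost surely.

If $\min_KZ>\eps$ and the configurations $N[\rho_n]$ and $N[1]$ agree on $A_{K,\eps}$, then $Z_n=Z$ on $K$ by \eqref{eq:trunc}. Since the right-hand side of \eqref{eq:key} tends to $0$,
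\[
\limsup_{n\to\infty}\P(Z_n|_K\ne Z|_K)\le\P\big(\min\nolimits_KZ\le\eps\big).
\]
Letting $\eps\to0$ proves the claim.
\end{proof}

\begin{Remark}
Lemma~3 of \cite{ds17} states that $\Pi\to Y$ weakly in $C(S,\R)$ as $\tau\to0$. There $\E\Psi$ need not be constant, but it is assumed that
\[
c_K'=\int_S\E\Big[\sup_{t\in K}X(t-s)\Big]\,\E\Psi(s)\,\dd s<\infty\qquad\text{for every compact }K.
\]
Then $\int_A\E\Psi(s)\,\dd\lambda=c_K'/\eps<\infty$, so Lemma~\ref{lem:env} applies. Coupling the densities $\Psi(s)\ind_{u>\tau}$ and $\Psi(s)$ as in \eqref{eq:key} gives
\[
\P(\|\Pi-Y\|_K>\eps)\le\int_A\ind_{u\le\tau}\,\E\Psi(s)\,\dd\lambda\ \longrightarrow\ 0\qquad(\tau\to0),
\]
which proves that result too.
\end{Remark}

\end{document}
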